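\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\eop}{\hfill\rule{1.2mm}{2.8mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Rmin}{\underline{R}}
\newcommand{\Rmax}{\overline{R}}
\newcommand{\bartau}{\overline{\tau}}

\begin{document}

\title{A Short Proof of the Capacity Theorem for\\ Heterogeneous Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous wireless network (HetNet) a macro cell shares time with several pico cells, which can transmit in parallel. Hanly, Liu and Whiting studied the down link with Poisson arrivals of bounded files, and location dependent rates which are bounded above and away from zero and whose pico to macro ratio has a density. They showed that it can be stabilized if the value of a continuous linear program (LP) is below 1, and that work builds up linearly if the value is above 1. We give a short, self-contained proof. One maximization over a simplex sets a price on each pico cell's time. These prices solve the LP and reduce the converse to a single use of the strong law of large numbers. Stability follows by summing a geometric series. The argument also rules out stability when the value equals 1, and extends to on-off scheduling of the pico cells.
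\end{abstract}

\begin{IEEEkeywords}
HetNets, capacity, stability, duality.
\end{IEEEkeywords}

\section{Introduction}

A HetNet places low power pico base stations (BSs) inside the area served by a high power macro BS. The picos are far enough apart to transmit together, but they can be heard only while the macro is silent. A scheduler therefore has two decisions to make: how much time to give the picos, and which mobiles they should serve.

The basic question is how much traffic can be carried when both decisions are made well. Borst, Hanly and Whiting \cite{BHW} treated a fixed set of mobiles, and found that it is cleared fastest by comparing each mobile's ratio of pico rate to macro rate with a threshold. Hanly, Liu and Whiting \cite{HLW}, see also \cite{HW}, treated random arrivals over a continuum of locations. They proved that a threshold scheduler is stable if the value $\tau^*$ of a continuous LP is less than 1, and that every schedule which clears its users falls behind at a linear rate if $\tau^*>1$. Capacity results for other spatial models appear in \cite{BBP,Bordenave}.

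Most of the work in \cite{HLW} lies in the converse. (Our comparisons and theorem numbers refer to the arXiv version.) There the mobiles arriving by time $T$ define a random finite LP, which has random optimal thresholds by \cite{BHW}. These are rounded to a grid, a law of large numbers is proved at each grid point, and the rounding error is controlled by large deviations and the Borel--Cantelli lemma. Separate arguments deal with the continuous LP, by compactness in a function space and Lagrangian sufficiency, and with stability, by Spitzer's identity.

Our proof needs none of these steps. We begin by choosing thresholds which sum to 1 and balance the pico loads, and we read them as prices for pico time. Each file then has a cost which depends only on its own size and location. Cost arrives at rate $\tau^*$, and no schedule can remove it at a rate above 1. This is the whole of the converse. It also covers $\tau^*=1$, which is not treated in \cite{HLW}.

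The ingredients are classical. Measuring work by the dual variables of an LP goes back to Laws \cite{Laws} and Harrison \cite{Harrison}. The thresholds already appear as Lagrange multipliers in \cite{HLW}, with an edge condition on their sum, although its converse does not use them as prices. We find them with a potential of the kind used for traffic equilibria by Beckmann, McGuire and Winsten \cite{BMW}. Our queueing estimate is a variant of the usual exponential bound over a busy period, see for example \cite{Chang}. Our contribution is the short proof obtained by putting these together.

Section \ref{sec_model} sets out the model and solves the LP. Section \ref{sec_cap} proves achievability and the converse. Theorems \ref{thm_lp}--\ref{thm_conv} contain the theorems with the same numbers in \cite{HLW}, and they are proved in full in these two sections and Appendix \ref{app_lp}. Section \ref{sec_delay} deduces delay bounds and ergodicity, Section \ref{sec_onoff} treats on-off scheduling, and Section \ref{sec_conc} concludes.

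\section{Model and Preliminaries}
\label{sec_model}

\subsection{Model}

The coverage area is a disjoint union of measurable sets $C_0,C_1,\dots,C_L$, with $L\ge1$. The macro BS, numbered $0$, can serve any location $\xi$ at rate $S(\xi)$. Pico BS $\ell\ge1$ can serve the locations $\xi\in C_\ell$ at rate $R(\xi)$. The rates are measurable and lie in an interval $[\Rmin,\Rmax]\subset(0,\infty)$. Outside $C_0$ we write $\rho(\xi)=R(\xi)/S(\xi)$ for the rate ratio.

The network starts empty, and mobiles arrive as a Poisson process of rate $\lambda_S>0$. Mobile $n$ stays at a location $\xi_n$, with law $\eta$, until it has received a file of $D_n\in(0,\Dbar]$ bits. The $D_n$ have a common law with mean $D$. The locations, the sizes and the arrival process are all independent. Put $\lambda=\lambda_S\eta$. Except in Section \ref{sec_onoff}, we assume that
\begin{equation}
\lambda\{\xi\in C_\ell:\rho(\xi)=a\}=0\qquad\text{for all $a$ and all $\ell\ge1$.}
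\label{eq_ties}
\end{equation}
This holds in \cite{HLW}, where the rate ratio has a density. The further regularity assumed there is not needed.

We take the slot length as the unit of time, so that slot $t=0,1,\dots$ runs from $t$ to $t+1$. A file is {\em eligible} in slot $t$ if it arrived by time $t$. A schedule may divide each slot freely among eligible files, and may split a file between the macro and its pico. There are two restrictions: each BS serves one mobile at a time, and the macro never transmits together with a pico. A schedule may be any measurable function of the whole arrival sequence. It is {\em clearing} if, almost surely, it completes every file in finite time.

For a schedule $\pi$, let $N^\pi_t$ be the number of mobiles present at time $t$. Let $V^\pi_T$ be the total length of time, before or after $T$, during which at least one of the files that arrived in $[0,T]$ is being transmitted. Both $t$ and $T$ are integers.

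\begin{definition}
A schedule $\pi$ is {\em stable} if $\sup_t\E[N^\pi_t]<\infty$.
\end{definition}

\subsection{A Continuous Linear Program}

An {\em allocation} is a measurable function $x$ with $0\le x\le D$ and $x=0$ on $C_0$. It gives the mean number of bits which a mobile at each location takes from its pico. The resulting loads on the BSs are
\[
u_0(x)=\int\frac{D-x}{S}\,d\lambda,\qquad
u_\ell(x)=\int_{C_\ell}\frac{x}{R}\,d\lambda,\quad \ell=1,\dots,L.
\]
The continuous LP of \cite{HLW}, in the variables $f$ and $x$, is
\begin{equation}
\tau^*=\inf\{\,f+u_0(x):\ u_\ell(x)\le f,\ \ell=1,\dots,L\,\}.
\label{eq_lp}
\end{equation}

Suppose that a unit of macro time has price $1$ and a unit of time at pico $\ell$ has price $\mu_\ell$. The cheapest way to send one bit to $\xi$ then costs
\begin{equation}
c(\xi)=
\begin{cases}
1/S(\xi), & \xi\in C_0,\\
\min\{1/S(\xi),\ \mu_\ell/R(\xi)\}, & \xi\in C_\ell,\ \ell\ge1.
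\end{cases}
\label{eq_cost}
\end{equation}
The pico is strictly cheaper exactly when $\rho(\xi)>\mu_\ell$, so the prices are also rate ratio thresholds.

\begin{theorem}
\label{thm_lp}
Under \eqref{eq_ties} there are prices $\mu_1,\dots,\mu_L\ge0$, with $\sum_{\ell=1}^L\mu_\ell=1$, such that
\[
x^*(\xi)=
\begin{cases}
D, & \xi\in C_\ell,\ \ell\ge1,\ \rho(\xi)>\mu_\ell,\\
0, & \text{otherwise,}
\end{cases}
\qquad f^*=\max_{\ell\ge1}u_\ell(x^*)
\]
is an optimal solution of \eqref{eq_lp}. It is unique up to $\lambda$-null sets, and
\begin{equation}
\tau^*=f^*+u_0(x^*)=D\int c\,d\lambda.
\label{eq_dual}
\end{equation}
\end{theorem}

{\bf Proof}: See Appendix \ref{app_lp}.

In \cite{HLW} the threshold for pico $\ell$ is taken in $[\inf_{C_\ell}\rho,\sup_{C_\ell}\rho]$. By \eqref{eq_ties}, moving the threshold $\mu_\ell$ to the nearest point of this interval alters $x^*$ only on a null set, so the two rules agree. Note also that $\tau^*>0$, since the loads of $x^*$ cannot all vanish.

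\section{Capacity Results}
\label{sec_cap}

\subsection{The Achievability Result}
\label{sec_ach}

Suppose that $\tau^*<1$. We use the time sharing scheduler of \cite{HLW}, denoted by $\pi^*$. File $n$ is assigned to its pico if $x^*(\xi_n)=D$, and to the macro otherwise. The picos transmit during a share $f^*/\tau^*$ of every slot and the macro during the rest. Within its share, a BS never idles while it has an unfinished eligible file. The order of service is arbitrary, and may for instance be first come first served (FCFS).

Fix one BS, with share $\phi$ and load $u$ under $x^*$. Theorem \ref{thm_lp} gives $u\le\tau^*\phi$. If $\phi=0$ the BS almost surely receives no files, so assume $\phi>0$. Define the {\em work} of a file to be its transmission time divided by $\phi$. The BS can then do one unit of work per slot.

Let $M_t$ be the number of files assigned to this BS which arrive in $(t-1,t]$, and let $X_t$ be their total work. The pairs $(M_t,X_t)$ are i.i.d., and $\E[X_t]=u/\phi<1$. Files can be arbitrarily short, so to count them as well as their work we charge a small extra amount for each one. Choose $\epsilon>0$ so that
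\[
Z_t=X_t+\epsilon M_t-1
\]
has negative mean. Since $M_t$ is Poisson and the work per file is bounded, $\E[e^{\theta Z_1}]$ is finite for all $\theta$. At $\theta=0$ it equals 1 and has negative derivative, so we can fix $\theta>0$ with $r=\E[e^{\theta Z_1}]<1$.

Let $W_t$ and $Q_t$ be the unfinished work and the number of unfinished files at this BS at time $t\ge1$. Let $s$ be the largest integer in $\{0,\dots,t-1\}$ such that all of its files which arrived by time $s$ are complete by time $s+1$. (The value $0$ always qualifies.) Every file present at time $t$ arrived in $(s,t]$. By the maximality of $s$, the BS does a full unit of work in each of the $t-s-1$ slots $s+1,\dots,t-1$, all of it on files which arrived in $(s,t]$. Hence
\[
W_t+\epsilon Q_t\ \le\ \sum_{i=s+1}^t(X_i+\epsilon M_i)-(t-s-1)\ =\ 1+\sum_{i=s+1}^t Z_i .
\]
Exponentiating, and summing over the possible values $k$ of $t-s$, we obtain
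\begin{equation}
\E\big[e^{\theta(W_t+\epsilon Q_t)}\big]\ \le\ e^\theta\sum_{k=1}^t\E\big[e^{\theta(Z_{t-k+1}+\dots+Z_t)}\big]\ \le\ \frac{e^\theta r}{1-r}.
\label{eq_exp}
\end{equation}
So every moment of $Q_t$ is bounded uniformly in $t$, and the same is true of the sum over the $L+1$ BSs.

Finally, a file which was never completed would force its BS to do a unit of work in every later slot. This has probability 0, because $(X_1+\dots+X_t)/t\to\E[X_1]<1$ almost surely. We have proved the following.

\begin{theorem}
\label{thm_ach}
Under \eqref{eq_ties}, if $\tau^*<1$ then $\pi^*$ is clearing and stable. Moreover $\sup_t\E[(N^{\pi^*}_t)^k]<\infty$ for every $k\ge1$.
\end{theorem}

\subsection{Converse}
\label{sec_conv}

We now apply the prices of Theorem \ref{thm_lp} to an arbitrary schedule.

\begin{theorem}
\label{thm_conv}
Under \eqref{eq_ties}, every clearing schedule $\pi$ satisfies
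\begin{equation}
\liminf_{T\to\infty}\frac{V^\pi_T}{T}\ \ge\ \tau^*\qquad\text{almost surely.}
\label{eq_V}
\end{equation}
Every schedule $\pi$, clearing or not, satisfies
\begin{equation}
\liminf_{T\to\infty}\frac{N^\pi_T}{T}\ \ge\ (\tau^*-1)\,\frac{\Rmin}{\Dbar}\qquad\text{almost surely.}
\label{eq_N}
\end{equation}
If $\tau^*\ge1$ then no schedule is stable.
\end{theorem}

When $\tau^*>1$, \eqref{eq_V} gives $\liminf_T V^\pi_T/T>1+\delta$ with $\delta=(\tau^*-1)/2$, whatever the clearing schedule. This is the converse as stated in \cite{HLW}.

{\bf Proof of Theorem \ref{thm_conv}}\\
Let $G_T=\sum_n D_n\,c(\xi_n)$, the sum being over the files which arrive in $[0,T]$. The contributions of the $T$ slots are i.i.d., with mean $D\int c\,d\lambda=\tau^*$ by \eqref{eq_dual}. So $G_T/T\to\tau^*$ almost surely.

Let $v_\ell$ be the time which BS $\ell$ spends on these files under a clearing schedule $\pi$. Then
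\begin{equation}
V^\pi_T\ \ge\ v_0+\max_{\ell\ge1}v_\ell\ \ge\ v_0+\sum_{\ell=1}^L\mu_\ell v_\ell\ \ge\ G_T.
\label{eq_chain}
\end{equation}
The first inequality holds because macro time and pico time are disjoint, and the second because the $\mu_\ell$ are non-negative and sum to 1. For the third, each of the $D_n$ bits of file $n$ adds either $1/S(\xi_n)$ or $\mu_\ell/R(\xi_n)$ to $v_0+\sum_\ell\mu_\ell v_\ell$, and so adds at least $c(\xi_n)$. This proves \eqref{eq_V}.

For any schedule, the same inequalities, applied to the transmissions made during $[0,T]$, show that the bits delivered by time $T$ have total cost at most $T$. Since $c\le1/\Rmin$, the undelivered bits of each remaining mobile cost at most $\Dbar/\Rmin$. Therefore
\begin{equation}
N^\pi_T\ \ge\ \frac{\Rmin}{\Dbar}\,(G_T-T)^+,
\label{eq_backlog}
\end{equation}
which proves \eqref{eq_N}.

The contribution of one slot to $G_T$ has variance $\E[D_1^2]\int c^2\,d\lambda$, which is finite and positive. If $\tau^*\ge1$, the central limit theorem therefore gives $\liminf_T\Prob\{G_T-T\ge\sqrt T\}>0$, and \eqref{eq_backlog} gives $\E[N^\pi_T]\to\infty$. \eop

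Thus a stable schedule exists if and only if $\tau^*<1$. Since $\tau^*$ is proportional to $\lambda_S$, the capacity is $\lambda_S/\tau^*$ files per slot.

\section{Delays and Ergodicity}
\label{sec_delay}

The finite mean delay and the ergodic behaviour asserted in \cite{HLW} also follow from \eqref{eq_exp}. Let $\tau^*<1$, use $\pi^*$ with FCFS service, and write $N_t=N_t^{\pi^*}$.

A file which reaches a given BS in $(t-1,t]$ is complete by time $t+\lceil W_t\rceil$. The delays of all such files therefore total at most $Q_t(W_t+2)$. By \eqref{eq_exp} this has a mean which is bounded in $t$. Summing over the BSs and dividing by $\lambda_S$ bounds the mean delay per file.

The process $(N_t)$ regenerates whenever $N_t=0$. By \eqref{eq_exp} and Markov's inequality there is an integer $K$ such that, for each $t$, with probability at least $1/2$ every BS has $W_t\le K$. If in addition nobody arrives in the next $K$ slots, the network empties. Hence
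\[
\Prob\{N_{t+K}=0\}\ge\tfrac12e^{-\lambda_SK}\qquad\text{for all }t.
\]
By the elementary renewal theorem the cycle length has finite mean. It is aperiodic because $\Prob\{N_1=0\}>0$. A non-negative, discrete time regenerative process whose cycle length has these two properties converges in distribution, and its time average converges almost surely to the mean of the limit \cite[Ch.~VI]{Asmussen}. All moments of the limit are finite, by Theorem \ref{thm_ach} and Fatou's lemma.

\section{On-off Scheduling}
\label{sec_onoff}

A more general model in \cite{HLW} lets the pico rates depend on which picos are switched on. It is stated there, without a detailed proof, that an LP again determines capacity. The arguments of Section \ref{sec_cap} cover this case too.

Let $\Xi$ be a family of non-empty subsets of $\{1,\dots,L\}$. At each instant the scheduler selects either the macro or one state $\sigma\in\Xi$. In state $\sigma$, each pico $\ell\in\sigma$ may serve one location $\xi\in C_\ell$ at a measurable rate $R^\sigma_\ell(\xi)\in[\Rmin,\Rmax]$.

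Call the macro {\em link} $0$, and call each pair $(\sigma,\ell)$ with $\ell\in\sigma$ a link also. Write $r_j(\xi)$ for the rate of link $j$ at the locations it can serve. An allocation is now a family of measurable functions $x_j\ge0$ with $\sum_jx_j=D$, where $x_j$ vanishes at locations which $j$ cannot serve. Its load vector $u$ has entries $u_j=\int(x_j/r_j)\,d\lambda$, integrated over the locations served by $j$. With $\mathcal U$ the set of all load vectors, the value of the LP is
\[
\bartau=\inf_{u\in\mathcal U}\Phi(u),\qquad
\Phi(u)=u_0+\sum_{\sigma\in\Xi}\max_{\ell\in\sigma}u_{(\sigma,\ell)}.
\]

\begin{theorem}
\label{thm_onoff}
In the on-off model, with or without \eqref{eq_ties}, a stable clearing schedule exists if $\bartau<1$. All the conclusions of Theorem \ref{thm_conv} hold with $\bartau$ in place of $\tau^*$.
\end{theorem}

{\bf Proof}: See Appendix \ref{app_onoff}.

The description of the optimizer in \cite[Theorem 7]{HLW} is not needed for this result, and we do not reprove it.

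\section{Conclusions}
\label{sec_conc}

In the model of \cite{HLW}, the value of the continuous LP is the rate at which cost enters the network, under prices fixed in advance. The same prices apply to every sample path and every schedule, so the converse requires no analysis of the random finite LP. Together with one busy period estimate, this shows that the network can be stabilized exactly when the value is below 1, with or without on-off control of the picos.

\appendices

\section{Proof of Theorem \ref{thm_lp}}
\label{app_lp}

The load on pico $\ell$ when its threshold is $a$ is
\[
p_\ell(a)=\int_{C_\ell\cap\{\rho>a\}}\frac{D}{R}\,d\lambda .
\]
It is continuous in $a$, by \eqref{eq_ties} and dominated convergence. Choose $\mu$ to maximize
\[
\sum_{\ell=1}^L\int_0^{\mu_\ell}p_\ell(a)\,da
\]
over the simplex $\{\mu\ge0:\sum_\ell\mu_\ell=1\}$. If $\mu_\ell>0$ and $p_\ell(\mu_\ell)<p_k(\mu_k)$, then moving a small amount from $\mu_\ell$ to $\mu_k$ would increase the sum. So every pico with a positive price carries the largest pico load. As $p_\ell(\mu_\ell)=u_\ell(x^*)$, this says that
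\begin{equation}
\sum_{\ell=1}^L\mu_\ell\,u_\ell(x^*)=f^*.
\label{eq_balance}
\end{equation}

Every feasible pair $(f,x)$ satisfies
\begin{equation}
f+u_0(x)\ \ge\ u_0(x)+\sum_{\ell=1}^L\mu_\ell u_\ell(x)\ \ge\ D\int c\,d\lambda,
\label{eq_weak}
\end{equation}
since $(D-x)/S+\mu_\ell x/R\ge Dc$ on $C_\ell$ for $\ell\ge1$, and $D/S=Dc$ on $C_0$. For $(f^*,x^*)$ the first inequality is an equality by \eqref{eq_balance}. So is the second, because $x^*$ uses a cheapest BS at every location. Hence $(f^*,x^*)$ is optimal and \eqref{eq_dual} holds.

Any optimal $(f,x)$ must also give equality in \eqref{eq_weak}. By \eqref{eq_ties} the cheapest BS is unique almost everywhere, so $x=x^*$ almost everywhere, and then $f=\tau^*-u_0(x^*)=f^*$. \eop

\section{Proof of Theorem \ref{thm_onoff}}
\label{app_onoff}

Each $u\in\mathcal U$ has $\sum_ju_j\ge D\lambda_S/\Rmax$ and $\Phi(u)\ge\max_ju_j$, so $\bartau>0$.

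Suppose that $\bartau<1$, and choose an allocation whose load vector has $\tau=\Phi(u)<1$. In every slot, give the macro the share $u_0/\tau$ and give state $\sigma$ the share $\max_{\ell\in\sigma}u_{(\sigma,\ell)}/\tau$. Cut file $n$ into pieces of $D_nx_j(\xi_n)/D$ bits, and queue each non-empty piece at its link $j$. Every link has a Poisson stream of bounded i.i.d.\ pieces, and a load of at most $\tau$ times its share. So the argument of Section \ref{sec_ach} applies to each link. Every mobile present has an unfinished piece, so the schedule is stable and clearing.

For the converse we need prices. We use the separation theorem \cite[Theorem 3.4(a)]{Rudin}: if $\mathcal B$ and $\mathcal U$ are disjoint non-empty convex sets in Euclidean space and $\mathcal B$ is open, then there are $\mu$ and $b$ with $\mu\cdot v<b\le\mu\cdot u$ for all $v\in\mathcal B$ and $u\in\mathcal U$. The set of load vectors is convex, and $\Phi$ is continuous and convex on the whole space, so we may take $\mathcal B=\{v:\Phi(v)<\bartau\}$. Since $0\in\mathcal B$ we have $b>0$, and we rescale so that $b=\bartau$. If $v\ge0$ and $h>\Phi(v)$, then $\bartau v/h\in\mathcal B$, and so $\mu\cdot v<h$. Thus
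\begin{equation}
\mu\cdot v\le\Phi(v)\quad(v\ge0),\qquad\quad \mu\cdot u\ge\bartau\quad(u\in\mathcal U).
\label{eq_sep}
\end{equation}
Together these give $\inf_{\mathcal U}\mu\cdot u=\bartau$.

Let $c(\xi)$ be the minimum of $\mu_j/r_j(\xi)$ over the links which can serve $\xi$. The infimum of $\mu\cdot u$ is attained by using, at each location, the first link which achieves this minimum. Hence $D\int c\,d\lambda=\bartau$. The function $c$ is bounded, and $c\le1/\Rmin$ because \eqref{eq_sep} gives $\mu_0\le1$.

Define $G_T$ using this $c$, and let $v_j$ be the time which link $j$ spends on the files arriving in $[0,T]$. The macro and the different states occupy disjoint times, so \eqref{eq_chain} becomes
\[
V^\pi_T\ \ge\ \Phi(v)\ \ge\ \mu\cdot v\ \ge\ G_T .
\]
The rest of the proof of Theorem \ref{thm_conv} is unchanged. \eop

\begin{thebibliography}{99}

\bibitem{BHW}
S.~Borst, S.~Hanly and P.~Whiting, ``Optimal resource allocation in HetNets,'' in {\em Proc. IEEE ICC}, 2013.

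\bibitem{HLW}
S.~V. Hanly, C.~Liu and P.~Whiting, ``Capacity and stable scheduling in heterogeneous wireless networks,'' arXiv:1408.1764, 2014. Journal version: {\em IEEE J. Sel. Areas Commun.}, vol.~33, 2015.

\bibitem{HW}
S.~V. Hanly and P.~A. Whiting, ``On the capacity of HetNets,'' in {\em Proc. Information Theory and Applications Workshop (ITA)}, 2014.

\bibitem{BBP}
T.~Bonald, S.~Borst and A.~Prouti\`ere, ``Inter-cell coordination in wireless data networks,'' {\em European Trans. Telecommun.}, vol.~17, no.~3, pp.~303--312, 2006.

\bibitem{Bordenave}
C.~Bordenave, ``Stability of spatial queueing systems,'' INRIA Research Report 5305, 2004.

\bibitem{Laws}
C.~N. Laws, ``Resource pooling in queueing networks with dynamic routing,'' {\em Adv. Appl. Probab.}, vol.~24, pp.~699--726, 1992.

\bibitem{Harrison}
J.~M. Harrison, ``Brownian models of open processing networks: canonical representation of workload,'' {\em Ann. Appl. Probab.}, vol.~10, pp.~75--103, 2000.

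\bibitem{BMW}
M.~Beckmann, C.~B. McGuire and C.~B. Winsten, {\em Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{Chang}
C.-S. Chang, ``Stability, queue length, and delay of deterministic and stochastic queueing networks,'' {\em IEEE Trans. Automat. Control}, vol.~39, pp.~913--931, 1994.

\bibitem{Asmussen}
S.~Asmussen, {\em Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{Rudin}
W.~Rudin, {\em Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\end{thebibliography}

\end{document}
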